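\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsfonts,amssymb,algorithmic}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_{\mathcal E}}
\newsiamremark{remark}{Remark}

\title{Rounding errors as regularization: a proof of the $1+u\kappa$ law for LU preconditioners with dithered rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision solvers, including those used in inexact interior-point methods, rely on an observation that goes back to Rump: an LU factorization computed with unit roundoff $u$ reduces a condition number $\kappa$ to about $1+u\kappa$, however large $\kappa$ is. We prove this law from above and from below, up to a factor $O(n)$, for every nonsingular $n\times n$ matrix. The algorithm is Gaussian elimination with partial pivoting, in which the columns are taken in random order and each entry of the factors is rounded once by dithered fixed-point rounding. No shift is added and nothing is assumed about element growth. The law holds with probability at least an absolute constant, and success can be checked. This gives a version of Rump's inversion method that converges for all nonsingular matrices. The main step is a result on random matrices: if $\Xi$ has bounded martingale-difference entries of conditional variance one, generated in random column order, then $\|(B+\Xi)^{-1}\|_F=O(\sqrt n)$ with constant probability, uniformly over all matrices $B$. The order $\sqrt n$ is optimal, and the bound appears to be new even for independent random signs. We also show that the law fails in the worst case in ordinary floating-point arithmetic.
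\end{abstract}

\section{Introduction}

We consider a linear system $Mv=w$ with $M\in\R^{n\times n}$, together with a low-precision factorization
\begin{equation}\label{eq:lu}
\Pi_1F\,\Pi_2=LU,\qquad F=M+E.
\end{equation}
Here $\Pi_1,\Pi_2$ are permutation matrices and $E$ collects the rounding errors, so that $\|E\|$ is of order $u\|M\|$ for unit roundoff $u$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\kappa(M)=\|M\|\|M^{-1}\|$.

When $\kappa(M)\gg1/u$, the vector $F^{-1}w$ need not have a single correct digit. Nevertheless, experiments show that
\begin{equation}\label{eq:law}
\kappa(F^{-1}M)\approx 1+u\,\kappa(M),
\end{equation}
and similarly for right and split preconditioning. Rump built a method for inverting arbitrarily ill-conditioned matrices on this phenomenon \cite{rump}; see also \cite{ogita}. It also motivates GMRES-based iterative refinement \cite{ch17,ch18}. Cornelis and Vanroose \cite{cv} invoke it for a regularized inexact interior-point method, whose matrices become severely ill-conditioned near a solution. They test its analogue for a shifted single-precision Cholesky factorization \cite{hp} of the normal equations.

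The difficulty in \cref{eq:law} is easy to locate. From $F^{-1}M=I-F^{-1}E$ and $M^{-1}F=I+M^{-1}E$ we obtain
\begin{equation}\label{eq:two}
\kappa(F^{-1}M)\le\bigl(1+\|F^{-1}\|\|E\|\bigr)\bigl(1+\|M^{-1}\|\|E\|\bigr).
\end{equation}
The second factor has the desired size. The first is moderate only if $F$ keeps a distance comparable to $\|E\|$ from the singular matrices. For positive definite $M$, a diagonal shift enforces this. For a general matrix, \cref{eq:law} asks the rounding errors to provide the regularization themselves.

Existing analyses avoid this question. Those in \cite{ch17,five} replace $\|F^{-1}\|$ by $\|M^{-1}\|$ and arrive at the square of \cref{eq:law}. The convergence theorem in \cite{oishi} concerns a variant of Rump's method and rests on assumptions about the perturbed matrices. Liu and Fasi \cite[Remark~1]{liufasi} note that no general proof is available, and adopt the law as a hypothesis. Martingale analyses of stochastic rounding \cite{chm,tropp} bound $E$, but not $F^{-1}$. Stochastic rounding is known to regularize tall and thin matrices \cite{dexter}, which does not cover the square case.

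After scaling, the question concerns $\|(B+\Xi)^{-1}\|$, where $\Xi$ has entries of unit size and $\|B\|$ is of order $\sqrt n/u$. For Gaussian $\Xi$, Sankar, Spielman and Teng \cite{sst} obtain the order $\sqrt n$ for every $B$. Tikhomirov \cite{tikh} extends this to distributions with bounded densities. Rounding errors, however, take only a few values. For discrete noise, the order $\sqrt n$ is known when $\|B\|=O(\sqrt n)$ \cite{rv}, and more generally when $\Omega(n)$ singular values of $B$ are $O(\sqrt n)$ \cite{jss}. The general bound of Tao and Vu \cite{tv} loses at least a factor $\|B\|$, which cancels the entire gain in \cref{eq:law}. In addition, all these results assume independence, whereas each rounding error in an elimination affects the later ones.

We remove both obstacles. \Cref{thm:rmt} gives the order $\sqrt n$, with constant probability, for every $B$ and for discrete, dependent noise. \Cref{thm:law} deduces \cref{eq:law} for every nonsingular matrix, for an elimination with dithered rounding. To our knowledge, this is the first proof of the law in which the rounding errors are the only perturbation. Some change to ordinary rounding is necessary, as \cref{prop:counter} shows.

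The proof replaces regularization by noise, one column at a time. It uses a resolvent trace as a potential, as in the barrier method of \cite{bss}. The regularization parameter moves so that this potential has almost no drift, an idea borrowed from the method of characteristics for random matrices \cite{vsw}. The last columns are handled by Bonami's hypercontractive inequality \cite{bonami}.

The paper proceeds as follows. \Cref{sec:alg} describes the algorithm and \cref{sec:analysis} analyzes it. \Cref{sec:impl} treats word lengths, Rump's method and Newton systems. \Cref{sec:examples} gives examples that delimit the results, and \cref{sec:concl} lists what remains open.

\section{Description of the algorithm}\label{sec:alg}

For a grid spacing $h>0$ and $s\in\R$, define
\begin{equation}\label{eq:rd}
\rd(s)=h\left\lfloor s/h+\upsilon_1+\upsilon_2-\tfrac12\right\rfloor ,
\end{equation}
where $\upsilon_1,\upsilon_2$ are independent, uniform on $[0,1)$, and drawn afresh at each call. This is the triangular dither used in signal processing \cite{dither}. It returns one of the three grid points closest to $s$, and
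\begin{equation}\label{eq:rdmom}
\E[\rd(s)-s]=0,\qquad \E[(\rd(s)-s)^2]=h^2/4,\qquad |\rd(s)-s|\le 3h/2 .
\end{equation}
To see this, put $x=s/h+\upsilon_1-\frac12$. Given $x$, the integer $\lfloor x+\upsilon_2\rfloor$ has mean $x$ and variance $\{x\}(1-\{x\})$. The fractional part $\{x\}$ is uniform, so the total variance is $\frac1{12}+\frac16=\frac14$.

\Cref{alg:lu} is left-looking elimination with accumulated inner products and the rounding \cref{eq:rd}. The only data stored are the $n^2$ grid values $v_i$; a multiplier is represented as a quotient of two of them. We take the accumulation to be exact for now and relax this in \cref{sec:words}.

\begin{algorithm}
\caption{LU factorization with dithered rounding}\label{alg:lu}
\begin{algorithmic}[1]
\STATE{\textbf{Input:} $M=(m_{ij})\neq0$ and $u\in(0,1]$. Set $h=u\|M\|/\sqrt n$, $L=I$, $U=0$.}
\FOR{$j=1,\ldots,n$}
\STATE{Swap column $j$ of $M$ with a uniformly random column among $j,\ldots,n$.}
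\STATE{For $i=1,\ldots,n$ compute $v_i=\rd\bigl(m_{ij}-\sum_{l<\min(i,j)}L_{il}v_l\bigr)$.\label{line:round}}
\STATE{Choose $p\ge j$ with $|v_p|$ maximal. Swap rows $p$ and $j$ of $M$, of $v$, and of the first $j-1$ columns of $L$.}
\STATE{Set $U_{ij}=v_i$ for $i\le j$. If $v_j\ne0$, set $L_{ij}=v_i/v_j$ for $i>j$.}
\ENDFOR
\STATE{\textbf{Output:} $L$, $U$ and the permutations, which define $F$ by \cref{eq:lu}.}
\end{algorithmic}
\end{algorithm}

The analysis uses only the following property of the errors.

\begin{definition}\label{def:adm}
A random matrix $\Xi\in\R^{n\times n}$ is \emph{$b$-admissible} if, with respect to some filtration, it is generated as follows. Columns are generated one after another. Given the past, the index of the next column is uniform among the remaining indices. Its entries are generated one at a time, in an order that is fixed once this index is known. Each entry $\xi$ satisfies
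\[
\E[\xi\mid\text{past}]=0,\qquad \E[\xi^2\mid\text{past}]=1,\qquad \E[\xi^8\mid\text{past}]\le b^8 .
\]
\end{definition}

A matrix of independent entries with these moments is admissible, since its columns can be revealed in an independent random order.

\begin{lemma}\label{lem:backward}
The output of \cref{alg:lu} satisfies $F=M+\frac h2\,\Xi$, where $\Xi$ is $3$-admissible and has entries bounded by $3$.
\end{lemma}
\begin{proof}
At the end of step $j$ we have $(LU)_{ij}=\sum_{l<\min(i,j)}L_{il}v_l+v_i$ for all $i$. This also holds if $v_j=0$, because then $v_i=0$ for all $i\geq j$. Hence $(LU)_{ij}-m_{ij}$ is the error of one call of $\rd$ on line \ref{line:round}. Later steps only permute the entries of this column. The claim now follows from \cref{eq:rdmom}.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

Fix $B\in\R^{n\times n}$ and a $b$-admissible $\Xi$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $b$ and may change from line to line. We begin with two moment bounds. The first is Bonami's inequality, whose usual proof works in our setting.

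\begin{lemma}\label{lem:moments}
The following statements hold conditionally on the past, for coefficients determined by the past.
\begin{enumerate}
\item[(a)] If $f=\sum_Ia_I\xi^I$ is a multilinear polynomial in the entries not yet generated, then $\E f^2=\sum_Ia_I^2$ and $\|f\|_{L^4}^2\le\sum_I(4b^2)^{|I|}a_I^2$.
\item[(b)] If $\xi$ is the next column, then $q=\|w+W\xi\|^2$ has mean $\bar q=\|w\|^2+\|W\|_F^2$, and $\|q-\bar q\|_{L^4}\le C\|W\|\sqrt{\bar q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\E[Z\mid S]=0$, and let $s,z$ be the $L^4$ norms of $S,Z$. H\"older's inequality gives $\E(S+Z)^4\le s^4+6s^2z^2+4sz^3+z^4\le(s^2+4z^2)^2$. Thus
\begin{equation}\label{eq:smooth}
\|S+Z\|_{L^4}^2\le\|S\|_{L^4}^2+4\|Z\|_{L^4}^2 .
\end{equation}

For (a) we use induction on the number of remaining entries. Condition on the position of the next entry $\xi_1$, and write $f=\sum_I(a_I+a_I'\xi_1)\xi^I$, where the monomials $\xi^I$ do not contain $\xi_1$. Apply the induction hypothesis after $\xi_1$ has been generated. The identity for $\E f^2$ follows at once. Minkowski's inequality and \cref{eq:smooth} give
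\[
\|f\|_{L^4}^2\le\sum_I(4b^2)^{|I|}\|a_I+a_I'\xi_1\|_{L^4}^2\le\sum_I(4b^2)^{|I|}\bigl(a_I^2+4b^2a_I'^2\bigr).
\]

For (b), put $H=W^TW$. Then
\[
q-\bar q=2w^TW\xi+\sum_{j\ne l}H_{jl}\xi_j\xi_l+\sum_jH_{jj}(\xi_j^2-1).
\]
Apply (a) to the first two terms, and apply \cref{eq:smooth} repeatedly to the third. This yields $\|q-\bar q\|_{L^4}^2\le C(\|W^Tw\|^2+\|H\|_F^2)\le C\|W\|^2\bar q$.
\end{proof}

\subsection{A regularized Gram matrix}

Suppose that some columns of $\Xi$ have been generated. Let $X$ be $B$ with these columns added. Let $T$ be the set of remaining column indices, and let $P$ be the diagonal projector onto $T$. We regularize only the columns in $T$. For $\delta>0$ put
\[
\Gamma=(\delta^{-1}X^TX+P)^{-1}.
\]
We call $(X,T,\delta)$ a \emph{state} if this inverse exists. To a state we attach
\begin{gather*}
\Phi=\tr\Gamma,\qquad \Psi=\tr(\Gamma P\Gamma),\qquad k=\tr(P\Gamma),\qquad V=\tr(P\Gamma P\Gamma),\\
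\Lambda=\delta-k,\qquad y=\Lambda/\sqrt\delta .
\end{gather*}
Since $P\preceq\Gamma^{-1}$, we have
\begin{equation}\label{eq:basic}
\Gamma P\Gamma\preceq\Gamma,\qquad P\Gamma P\preceq I,\qquad \Psi\le\Phi,\qquad V\le k\le|T| .
\end{equation}
The potential is $\Phi$, while $k$ counts the directions that still depend on the regularization. Adding noise to a column increases its squared distance to the other columns by about $k$. This can replace the regularization of that column if $\delta\approx k$, so we will keep $y$ close to one.

We first record the effect of lowering $\delta$ to $(1-s)\delta$, where $0\le s\le\frac12$. The matrix $\Gamma$ becomes $\Gamma_s=(1-s)(\Gamma^{-1}-sP)^{-1}$. For $\pi\in[0,1]$,
\[
0\le 1-s(1-\pi)-\frac{1-s}{1-s\pi}=\frac{s^2\pi(1-\pi)}{1-s\pi}\le s^2 .
\]
Applied to the eigenvalues of $\Gamma^{1/2}P\Gamma^{1/2}$, this gives
\begin{equation}\label{eq:shrink}
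0\preceq\Gamma-s(\Gamma-\Gamma P\Gamma)-\Gamma_s\preceq s^2\Gamma .
\end{equation}

Next we isolate one column $i\in T$. Let $m$ be this column of $X$, let $Y$ consist of the other columns, and let $P^-$ be the projector onto $T\setminus\{i\}$. Put
\[
\Gamma^-=(\delta^{-1}Y^TY+P^-)^{-1},\qquad W=\delta^{-1}\Gamma^-Y^T,\qquad N=I-YW .
\]
We pad $\Gamma^-$ and $P^-$ with a zero $i$th row and column, and $W$ with a zero $i$th row. Let $\Phi^-,\Psi^-,k^-,V^-$ be the four traces formed from $\Gamma^-$ and $P^-$. Direct multiplication gives
\begin{equation}\label{eq:N}
0\preceq N\preceq I,\qquad \tr N=1+k^-,\qquad \delta WW^T=\Gamma^--\Gamma^-P^-\Gamma^- .
\end{equation}
By block inversion,
\begin{equation}\label{eq:old}
\Gamma=\Gamma^-+zz^T,\qquad z=\sqrt{\delta/D}\,(e_i-Wm),\qquad D=\delta+m^TNm .
\end{equation}
Define the following numbers, all of which depend on $i$:
\[
g=1/D\le1/\delta,\qquad \gamma=\|Pz\|^2=k-k^-,\qquad \phi=\|z\|^2=\Phi-\Phi^- .
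\]
Since $0\preceq P\Gamma^-P\preceq P\Gamma P\preceq I$, comparison of eigenvalues shows that
\begin{equation}\label{eq:interlace}
0\le\gamma\le1,\qquad 0\le V-V^-\le2 .
\end{equation}
Write $\langle\cdot\rangle$ for the average over $i\in T$. From $\Gamma_{ii}=\delta g$ and $z=\Gamma e_i/\sqrt{\Gamma_{ii}}$, the sums of $g$, $g\gamma$ and $g\phi$ over $T$ are $k/\delta$, $V/\delta$ and $\Psi/\delta$. Therefore
\begin{equation}\label{eq:avg}
\langle g\gamma\rangle=\langle g\rangle V/k,\qquad \langle g\phi\rangle=\langle g\rangle\Psi/k .
\end{equation}
We will also need
\begin{equation}\label{eq:tilde}
\tilde\gamma=\|P^-z\|^2+g(k^--V^-),\qquad \tilde\phi=\phi+g(\Phi^--\Psi^-).
\end{equation}

\subsection{Replacing regularization by noise}

Call a state \emph{regular} if $\delta\ge64$ and $\frac12\le y\le2$. In a regular state, $4\le\Lambda\le\delta/4$ and $k\ge3\delta/4$, so $T$ is not empty. Moreover, $\|P^-z\|^2=\gamma-\delta g$, which together with \cref{eq:interlace} gives
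\begin{equation}\label{eq:tildebounds}
0\le\tilde\gamma\le\gamma,\qquad \tilde\gamma=\gamma-g(\Lambda+V)+O(g),\qquad 0\le\tilde\phi\le\min\{\Phi,\ \phi+\Phi/\delta\}.
\end{equation}
Set
\begin{equation}\label{eq:beta}
\gamma_*=\frac{\langle g\tilde\gamma\rangle}{\langle g\rangle},\qquad \beta=\frac{\Lambda+V-\Lambda\gamma_*}{\Lambda/2+V}.
\end{equation}
By \cref{eq:avg} we have $0\le\gamma_*\le V/k$, and hence
\begin{equation}\label{eq:betabounds}
\tfrac12\le1-3\delta^{-1/2}\le1-\Lambda/k\le\beta\le2 .
\end{equation}

One \emph{step} from a regular state is defined as follows. The next index $i\in T$ and the next column $\xi$ of $\Xi$ are generated. We replace $m$ by $x=m+\xi$, remove $i$ from $T$, and lower $\delta$ to
\[
\delta'=(1-s)\delta,\qquad s=\beta g .
\]
Put $D^+=x^TNx$, and let $\bar D$ be its mean given $i$. The step \emph{succeeds} on the event $\mathcal E=\{D^+\ge\bar D/2\}$. Primes denote quantities after the step.

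\begin{lemma}\label{lem:step}
A successful step from a regular state produces a state. Conditionally on the past,
\begin{gather}
\PP(\mathcal E^c)\le C\langle g\rangle/\delta,\label{eq:fail}\\
\bigl|\E[\one(y'-y)]\bigr|\le C\langle g\rangle/\sqrt\delta,\qquad \E[\one(y'-y)^2]\le C\langle g\rangle/\delta,\label{eq:ystep}\\
\E[\one(\Phi'-\Phi)]\le C\Phi\langle g\rangle/\sqrt\delta .\label{eq:phistep}
\end{gather}
\end{lemma}
\begin{proof}
Fix $i$, and write $\E_\xi$ for the expectation given $i$. By \cref{eq:N},
\[
\bar D=m^TNm+1+k^-=D-(\Lambda-1+\gamma).
\]
Since $g\Lambda^2\le4$, it follows that
\begin{equation}\label{eq:Dbar}
\tfrac34D\le\bar D\le D,\qquad D/\bar D=1+g\Lambda+O(g).
\end{equation}
\Cref{lem:moments}(b), applied with $N^{1/2}$, gives $\|D^+-\bar D\|_{L^4}\le C\sqrt D$. So the probability of $\mathcal E^c$ given $i$ is $O(g^2)$, which proves \cref{eq:fail}.

Let a superscript $+$ refer to the situation after changing the column and removing $i$ from $T$, but before lowering $\delta$. On $\mathcal E$ the Schur complement $D^+$ is positive. Hence we have a state, and
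\[
\Gamma^+=\Gamma^-+z^+(z^+)^T,\qquad z^+=\sqrt{\delta/D^+}\,(e_i-Wx).
\]
As in \cref{eq:interlace}, we have $\|P^-z^+\|\le1$, $|k^+-k|\le1$ and $|V^+-V|\le2$.

\emph{A ratio estimate.} For $Q\in\{P^-,I\}$ put $q=\delta\|Q(e_i-Wx)\|^2$, so that $\|Qz^+\|^2=q/D^+$. By \cref{eq:N,eq:tilde}, its mean is $\bar q=aD$, where
\[
(a,\tau)=(\tilde\gamma,1)\ \text{ if }Q=P^-,\qquad (a,\tau)=(\tilde\phi,\Phi)\ \text{ if }Q=I .
\]
In both cases $a\le\tau$ and $\delta\|QW\|^2\le\|Q\Gamma^-Q\|\le\tau$. Write
\[
\frac q{D^+}=a\frac D{\bar D}+\varepsilon_Q,\qquad \varepsilon_Q=\frac{R}{D^+},\qquad R=(q-\bar q)-\frac{\bar q}{\bar D}(D^+-\bar D).
\]
Then $\E_\xi R=0$, and $\|R\|_{L^2}\le C\sqrt{\tau aD}$ by \cref{lem:moments}(b). Both on $\mathcal E$ and on its complement,
\[
\bigl|\one/D^+-1/\bar D\bigr|\le2|D^+-\bar D|/\bar D^2 ,
\]
where terms carrying the factor $\one$ are read as zero outside $\mathcal E$. The Cauchy--Schwarz inequality now gives
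\begin{equation}\label{eq:eps}
\bigl|\E_\xi[\one\varepsilon_Q]\bigr|\le Cg\sqrt{\tau a},\qquad \E_\xi[\one\varepsilon_Q^2]\le Cg\,\tau a .
\end{equation}

\emph{The change in $y$.} On $\mathcal E$, \cref{eq:tildebounds,eq:Dbar} give
\[
k^+-k=-\gamma+\tilde\gamma D/\bar D+\varepsilon_{P^-}=-g(\Lambda+V)+g\Lambda\tilde\gamma+\varepsilon_{P^-}+O(g).
\]
Since $s\le2g$ and $k^+\le\delta$, \cref{eq:shrink} gives $k'=k^+-s(k-V)+O(g)$. Consequently
\[
\Lambda'-\Lambda=-s(\Lambda+V)-(k^+-k)+O(g).
\]
This difference is $O(1)$, because $\Lambda+V\le\delta$. Therefore
\[
\sqrt\delta\,y'=\Lambda'(1-s)^{-1/2}=\Lambda'+s\Lambda/2+O(g).
\]
Combining the last three displays with the definition of $\beta$, we find
\[
\sqrt\delta\,(y'-y)=g\Lambda(\gamma_*-\tilde\gamma)-\varepsilon_{P^-}+O(g).
\]
The first term has average zero over $i$, and its square is at most $4g$. Multiplying it by $\one$ changes its mean given $i$ by $O(g^2)$. Together with \cref{eq:eps}, this proves \cref{eq:ystep}.

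\emph{The change in $\Phi$.} On $\mathcal E$ we have, in the same way,
\[
\Phi^+-\Phi=-\phi+\tilde\phi D/\bar D+\varepsilon_I=g(\Phi^--\Psi^-)+O(g\sqrt\delta\,\tilde\phi)+\varepsilon_I .
\]
Lowering $\delta$ compensates for the leading term. Indeed, \cref{eq:shrink} gives $\Phi'\le\Phi^+-s(\Phi^+-\Psi^+)$. Also $\sqrt{\Psi^+}=\|P^-\Gamma^+\|_F\le\sqrt{\Psi^-}+\|z^+\|$ and $\Psi^-\le\Phi$, so
\[
\Phi^+-\Psi^+\ge\Phi^--\Psi^--2\sqrt\Phi\,\|z^+\| .
\]
We have $\E_\xi[\one\|z^+\|^2]\le2\bar q/\bar D\le3\tilde\phi$, and $g-s\le3g/\sqrt\delta$ by \cref{eq:betabounds}. With \cref{eq:eps} we obtain
\[
\E_\xi[\one(\Phi'-\Phi)]\le Cg\Bigl(\Phi/\sqrt\delta+\sqrt\delta\,\tilde\phi+\sqrt{\Phi\tilde\phi}\Bigr)\le Cg\bigl(\Phi/\sqrt\delta+\sqrt\delta\,\tilde\phi\bigr).
\]
Finally, $\langle g\tilde\phi\rangle\le3\Phi\langle g\rangle/\delta$ by \cref{eq:basic,eq:avg,eq:tildebounds}. Averaging over $i$ proves \cref{eq:phistep}.
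\end{proof}

\subsection{The remaining columns}

Once $\delta$ is bounded, the errors in \cref{lem:step} are no longer small. At that point, however, the determinant is essentially a polynomial of bounded degree in the remaining noise.

\begin{lemma}\label{lem:finish}
For each $\delta_*\ge1$ there are $c_1,C_1>0$, depending only on $b$ and $\delta_*$, with the following property. In any state with $1\le\delta\le\delta_*$ and $\Lambda\ge\frac12$,
\[
\PP\bigl(B+\Xi\text{ is invertible and }\|(B+\Xi)^{-1}\|_F^2\le C_1\Phi\ \big|\ \text{past}\bigr)\ge c_1 .
\]
\end{lemma}
\begin{proof}
For a set $S$ of columns, let $G_S$ be the Gram determinant of the columns of $X$ outside $S$. Then
\[
p(t):=\det(X^TX+tP)=\sum_{S\subseteq T}t^{|S|}G_S .
\]
The function $f=\det(B+\Xi)$ is multilinear in the remaining entries. A monomial corresponds to a set $S\subseteq T$ and an injection of $S$ into the rows. Up to sign, its coefficient is the complementary minor of $X$. Let $f_j$ be the homogeneous part of degree $j$. By \cref{lem:moments}(a) these parts are orthogonal, and the Cauchy--Binet formula gives $\E f_j^2=j!\sum_{|S|=j}G_S$. Thus
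\begin{equation}\label{eq:Z}
Z:=\E f^2=\int_0^\infty e^{-t}p(t)\,dt,\qquad \sum_j(j+1)\E f_j^2=\int_0^\infty te^{-t}p(t)\,dt .
\end{equation}
The same count for the minors of order $n-1$ gives
\begin{equation}\label{eq:adj}
\E\|\adj(B+\Xi)\|_F^2=\sum_{l=1}^n\ \sum_{S\subseteq T\setminus\{l\}}(|S|+1)!\,G_{S\cup\{l\}}=\int_0^\infty e^{-t}p(t)\Phi(t)\,dt,
\end{equation}
where $\Phi(t)=\tr(t^{-1}X^TX+P)^{-1}\le\max\{1,t/\delta\}\Phi\le(1+t)\Phi$.

Since $p$ is nondecreasing, $Z\ge e^{-\delta}p(\delta)$. The function $\log p$ is concave, and its derivative at $\delta$ is $\theta=k/\delta\le1-1/(2\delta_*)$. Hence $p(t)\le p(\delta)e^{\theta t}$, and
\[
\int_0^\infty(1+t)e^{-t}p(t)\,dt\le\frac{2p(\delta)}{(1-\theta)^2}\le dZ,\qquad d:=8\delta_*^2e^{\delta_*}.
\]
So the expectation in \cref{eq:adj} is at most $d\Phi Z$. By \cref{eq:Z}, the polynomial $\hat f=\sum_{j\le2d}f_j$ satisfies $\E[f\hat f]=\E\hat f^2\ge Z/2$. \Cref{lem:moments}(a) gives $\|\hat f\|_{L^4}\le(2b)^{2d}\sqrt Z$.

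Let $\mathcal A=\{|f|>\sqrt Z/4\}$. By H\"older's inequality,
\[
Z/2\le\E[f\hat f]\le Z/4+(2b)^{2d}Z\,\PP(\mathcal A)^{1/4}.
\]
Thus $\PP(\mathcal A)\ge2c_1$, where $2c_1=4^{-4}(2b)^{-8d}$. By Markov's inequality, $\|\adj(B+\Xi)\|_F^2\le d\Phi Z/c_1$ outside an event of probability at most $c_1$. Since $(B+\Xi)^{-1}=\adj(B+\Xi)/f$, the claim follows with $C_1=16d/c_1$.
\end{proof}

\subsection{The main results}

We can now bound the inverse for an arbitrary matrix $B$.

\begin{theorem}\label{thm:rmt}
For each $b\ge1$ there are $c_0,C_0>0$ such that the following holds for all $n$. Let $B\in\R^{n\times n}$ be arbitrary, let $\nu$ be the number of its singular values below $2\sqrt n$, and let $\Xi$ be $b$-admissible. Then, with probability at least $c_0$, the matrix $B+\Xi$ is invertible and
\[
\|(B+\Xi)^{-1}\|_F\le C_0\sqrt{\nu+1}.
\]
\end{theorem}
\begin{proof}
Start with $X=B$ and $T=\{1,\ldots,n\}$. If $\sigma_j$ are the singular values of $B$, then $\Phi=k=\sum_j\delta/(\delta+\sigma_j^2)$. The condition $y=1$ reads
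\[
\delta^{-1/2}+\sum_{j=1}^n(\delta+\sigma_j^2)^{-1}=1 .
\]
The left side exceeds one at $\delta=1$, and it is at most $\frac12+\frac14+\frac14$ at $\delta=4\nu+4$. We start from the root $\delta_0$ between these values. The initial potential then satisfies $\Phi_0\le\delta_0\le4(\nu+1)$.

Let $\delta_*\ge64$ be a constant, to be fixed below. We take steps as long as no step has failed and
\begin{equation}\label{eq:continue}
\delta\ge\delta_*,\qquad \tfrac12\le y\le2,\qquad \Phi\le10\Phi_0 .
\end{equation}
At a failed step we still lower $\delta$, but freeze the values of $y$ and $\Phi$. Every step starts from a regular state, so the process stops after at most $n$ steps.

By \cref{eq:betabounds}, each step satisfies $(\delta')^{-1/2}-\delta^{-1/2}\ge g/(4\sqrt\delta)$ and $\delta'\ge\delta-2$. The sum of $g/\sqrt\delta$ over all steps taken therefore telescopes, and is at most $4(\delta_*-2)^{-1/2}$. Taking expectations,
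\begin{equation}\label{eq:clock}
\E\sum_{\text{steps}}\frac{\langle g\rangle}{\sqrt\delta}\le\frac5{\sqrt{\delta_*}},\qquad
\E\sum_{\text{steps}}\frac{\langle g\rangle}{\delta}\le\frac5{\delta_*}.
\end{equation}

We sum the estimates of \cref{lem:step}, whose constants do not depend on $\delta_*$. By \cref{eq:fail}, some step fails with probability at most $C/\delta_*$. Split the increments of $y$ into their conditional means and martingale differences. Then \cref{eq:ystep,eq:clock} give $\E|y_{\rm end}-1|\le C/\sqrt{\delta_*}$. Finally, \cref{eq:phistep,eq:continue,eq:clock} give $\E\Phi_{\rm end}\le(1+C/\sqrt{\delta_*})\Phi_0$.

Fix $\delta_*$ large enough, depending only on $b$. By Markov's inequality, with probability at least $\frac12$ no step fails, $\frac12\le y_{\rm end}\le2$ and $\Phi_{\rm end}\le10\Phi_0$. In that case the process has stopped because $\delta<\delta_*$, and it has $\delta\ge1$ and $\Lambda\ge\frac12$. This includes the case in which no step is taken. \Cref{lem:finish} now proves the theorem with $c_0=c_1/2$ and $C_0^2=40C_1$.
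\end{proof}

\begin{theorem}\label{thm:law}
There are absolute constants $c,C_2,C_3>0$ with the following property. Let $M\in\R^{n\times n}$ be nonzero, let $0<u\le1$, and let $\nu$ be the number of singular values of $M$ below $u\|M\|$. With probability at least $c$, \cref{alg:lu} returns a nonsingular $F$ with
\begin{equation}\label{eq:success}
\|F-M\|\le C_2u\|M\|,\qquad \|F^{-1}\|_F\le\frac{C_2\sqrt{n(\nu+1)}}{u\|M\|}.
\end{equation}
If $M$ is nonsingular and \cref{eq:success} holds, then
\begin{equation}\label{eq:main}
\frac{1+u\kappa(M)}{\omega}\le\kappa(F^{-1}M)\le\omega\,\bigl(1+u\kappa(M)\bigr),\qquad \omega=C_3\sqrt{n(\nu+1)}\le C_3n .
\end{equation}
The same bounds hold for $MF^{-1}$. They hold for the split form $L^{-1}\Pi_1M\Pi_2U^{-1}$ with $\omega\kappa(L)^2$ in place of $\omega$.
\end{theorem}
\begin{proof}
By \cref{lem:backward}, $F=\frac h2(B+\Xi)$ with $B=2M/h$. Exactly $\nu$ singular values of $B$ lie below $2\sqrt n$. So \cref{thm:rmt}, with $b=3$, gives the second bound in \cref{eq:success} with probability at least $c_0$.

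For unit vectors $v,w$, the sum $v^T\Xi w$ is a martingale with increments bounded by $3|v_iw_j|$. Applying Hoeffding's lemma to one entry at a time gives $\PP(v^T\Xi w>t)\le e^{-t^2/18}$. The unit sphere has a $\frac14$-net with at most $9^n$ points, and hence $\PP(\|\Xi\|>2t)\le81^ne^{-t^2/18}$. This is at most $c_0/2$ when $t$ is a large absolute multiple of $\sqrt n$. Thus \cref{eq:success} holds with probability at least $c=c_0/2$.

The upper bound in \cref{eq:main} follows by inserting \cref{eq:success} into \cref{eq:two}. For the lower bound, \cref{eq:success} gives $\kappa(F)\le C\sqrt{n(\nu+1)}/u$, while $\kappa(F^{-1}M)\ge\max\{1,\kappa(M)/\kappa(F)\}$. Also $\nu\le n-1$, because $u\le1$. The argument for $MF^{-1}$ is identical. The last claim follows from $L^{-1}\Pi_1M\Pi_2U^{-1}=L^{-1}\Pi_1(MF^{-1})\Pi_1^TL$.
\end{proof}

\begin{remark}
The constants produced by \cref{lem:finish} are very poor, and we have not tried to optimize them. The content of the theorems is that they do not depend on $n$, on $u$, or on the matrix.
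\end{remark}

\section{Implementation details}\label{sec:impl}

We now discuss the arithmetic that \cref{alg:lu} needs and two ways of using it. We then compare it with an explicit perturbation of the matrix.

\subsection{Word lengths and restarts}\label{sec:words}

Each stored number $v_i/h$ is an integer. If $\varrho$ denotes the largest $|v_i|/\|M\|$ that occurs, these integers are bounded by $\varrho\sqrt n/u$. Element growth therefore affects the word length, but it does not enter \cref{eq:main}.

The inner products need not be exact. Suppose each argument of $\rd$ is evaluated with absolute error at most $h/(2C_2n^{3/2})$. This requires $\frac32\log_2n+O(1)$ accurate bits below the grid spacing, in the accumulation only. The errors of $\rd$ are admissible whatever its arguments are. Hence $F=M+\frac h2\Xi+E'$ with $\|E'\|\le h/(2C_2\sqrt n)$. On the event used in the proof of \cref{thm:law}, the smallest singular value of $M+\frac h2\Xi$ is at least twice this bound. So the theorem remains true with larger constants. In the same way, $\|M\|$ is needed only up to a constant factor.

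For $\omega=O(n)$ it suffices to have $\|F-M\|\le C_2u\|M\|$ and $\|F^{-1}\|_F\le C_2n/(u\|M\|)$. Checking these conditions involves neither $M^{-1}$ nor $\kappa(M)$. If we restart until they hold, the expected number of factorizations is at most $1/c$.

\subsection{Rump's method}

The method of \cite{rump} repeatedly multiplies the matrix by a low-precision inverse. Only these products are formed accurately. We take them to be exact, and set
\[
M_0=M,\qquad M_{j+1}=F_j^{-1}M_j ,
\]
where $F_j$ is obtained from $M_j$ by \cref{alg:lu} with restarts.

\begin{corollary}
If $C_3nu\le\frac12$, then for every nonsingular $M$ and every $j\ge0$,
\[
\Bigl(\frac u{C_3n}\Bigr)^j\kappa(M)\le\kappa(M_j)\le2C_3n+(C_3nu)^j\kappa(M).
\]
In particular, $\kappa(M_j)\le2C_3n+1$ as soon as $j\ge\log\kappa(M)/\log(1/(C_3nu))$.
\end{corollary}
\begin{proof}
Iterate \cref{eq:main} with $\omega=C_3n$ and sum the geometric series.
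\end{proof}

Thus one fixed precision, depending only on $n$, suffices for the factorizations however ill-conditioned $M$ is. While $\kappa(M_j)\ge1/u$, each round removes $\log_2(1/u)\pm O(\log 2n)$ bits from the condition number.

\subsection{Newton systems of interior-point methods}

Since \cref{thm:law} needs neither symmetry nor definiteness, it applies directly to the Newton matrix
\[
K=\begin{pmatrix}A&0&0\\0&A^T&I\\\diag(z)&0&\diag(x)\end{pmatrix}
\]
of a linear program with constraint matrix $A$ at an iterate with $x,z>0$. It applies equally to the regularized and augmented forms in \cite{cv}. No normal equations are formed, and no shift has to be chosen.

The bound \cref{eq:success} also covers a rank deficient $A$, for which $K$ is singular. Suppose that $K\Delta^*=w$ for some $\Delta^*$, and put $\Delta=F^{-1}w$. Then $\Delta=F^{-1}K\Delta^*$ and $K\Delta-w=(K-F)\Delta$. Hence
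\[
\|\Delta\|\le C\omega\|\Delta^*\|,\qquad \|K\Delta-w\|\le C\omega u\|K\|\|\Delta^*\| .
\]
Rounding alone thus gives a bounded direction with a controlled residual, which is the purpose of the regularization terms in \cite{cv}.

\subsection{Comparison with an explicit perturbation}

If one accepts a deliberate perturbation that dominates the rounding errors, a weaker law follows directly from known results, in any arithmetic. Suppose a routine returns $F$ with $\|F-\tilde M\|\le\epsilon\|\tilde M\|$ on input $\tilde M$. Let $30n\epsilon\le\eta<1$. Take $\tilde M=M+\sigma G$, where $G$ has independent standard Gaussian entries and $\sigma=10\sqrt n\,\epsilon\|M\|/\eta$.

By \cite{sst}, $\PP(\|\tilde M^{-1}\|\ge t)\le2.35\sqrt n/(t\sigma)$ for every $t>0$. It is also standard that $\PP(\|G\|>3\sqrt n)\le e^{-n/2}$. So with probability at least $1-\eta-e^{-n/2}$ we have $\|\tilde M\|\le2\|M\|$ and $\sigma_{\min}(\tilde M)\ge4\epsilon\|M\|$. Then \cref{eq:two} gives
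\[
\kappa(F^{-1}M)\le(1+16n/\eta)\bigl(1+32n\epsilon\kappa(M)/\eta\bigr).
\]
This bound has explicit constants. However, it inflates the backward error by a factor of order $n/\eta$, and it says nothing about the effect of rounding itself.

\section{Examples}\label{sec:examples}

We first show that \cref{thm:law} has no counterpart in ordinary floating-point arithmetic. By stochastic rounding we mean unbiased rounding to one of the two neighboring numbers.

\begin{proposition}\label{prop:counter}
Consider binary floating-point arithmetic with unit roundoff $u$ and unbounded exponent range. For every $0<\eta\le\frac12$ and every $t>0$ there is a matrix $M\in\R^{3\times3}$ with $\kappa(M)=O(1/(\eta u))$ and the following property. Rounding $M$ and applying Gaussian elimination with partial pivoting gives a nonsingular $F$ with $\kappa(F^{-1}M)\ge t$. This happens surely under rounding to nearest, and with probability at least $1-\eta/2$ under stochastic rounding.
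\end{proposition}
\begin{proof}
Let $\epsilon\le\eta u/2$ be a power of two, and put
\[
F=\begin{pmatrix}1&1&0\\1&1&\epsilon\\0&1&1\end{pmatrix},\qquad M=F+\eta u\,e_2e_2^T .
\]
Then $\det M=\eta u-\epsilon\ge\eta u/2$, which gives the bound on $\kappa(M)$. The floating-point number after $1$ is $1+2u$, so $M$ is rounded to $F$ with the stated probabilities. Every operation in the elimination of $F$ is exact. Since $\det F=-\epsilon$ and some cofactor has modulus one, $\kappa(F)\ge1/\epsilon$. Therefore $\kappa(F^{-1}M)\ge\kappa(F)/\kappa(M)\to\infty$ as $\epsilon\to0$.
\end{proof}

The same example defeats right and split preconditioning. Passing to a fixed-point grid is not enough either. If $1\in h\mathbb Z$, stochastic rounding turns $\diag(1,\eta h)$ into a singular matrix with probability $1-\eta$. The rounding \cref{eq:rd} avoids this because its variance never degenerates.

Second, the order $\sqrt n$ in \cref{thm:rmt} is optimal. Let $B=0$ and let $\Xi$ have independent random signs. If $\Xi$ is invertible, then
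\[
\|\Xi^{-1}\|_F^2=\sum_jd_j^{-2}\ge n^2\Big/\sum_jd_j^2 ,
\]
where $d_j$ is the inner product of column $j$ with a unit normal to the other columns, chosen as a function of those columns. Since $\E d_j^2=1$, the probability that $\Xi$ is invertible with $\|\Xi^{-1}\|_F^2\le\eta n$ is at most $\eta$.

Third, the success probability cannot tend to one with $n$. The following example adapts one from \cite{tv}. Fix $n\ge2$, take $M=\diag(1,\ldots,1,0)$, and let $u\to0$. In \cref{alg:lu}, the argument of $\rd$ for the entry in the original position $(n,n)$ is $O(h^2)$. It is therefore rounded to zero with probability tending to $\frac34$. In that case $F_{nn}=O(h^2)$, while the other entries of $F-M$ are $O(h)$. Hence $\det F=O(h^2)$, and \cref{eq:success} fails. It follows that $c\le\frac14$ in \cref{thm:law}.

\section{Conclusions and outlook}\label{sec:concl}

We have proved that the rounding errors of an LU factorization with dithered rounding regularize every matrix with constant probability. This establishes the law $\kappa(F^{-1}M)\approx1+u\kappa(M)$ for that algorithm, up to a factor $O(n)$, and it gives a version of Rump's method that converges for every nonsingular matrix. The underlying bound on $\|(B+\Xi)^{-1}\|_F$ has the optimal order and needs no density, no independence and no bound on $B$.

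Two questions remain open. The first is to find realistic constants, and to decide whether a dither that is wider by a fixed number of bits brings the success probability close to one in all dimensions. The second concerns unmodified IEEE arithmetic. There the law fails in the worst case by \cref{prop:counter}, and our results do not explain why it is nevertheless observed for typical matrices.

\end{document}
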